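# A Short Stability Proof for Nonlinear Networked Control Systems over Multiple Communication Links

Claude

*Autonomous unpublished manuscript*

*Abstract*— Delavar, Tavassoli and Hamidi Beheshti gave linear matrix inequalities (LMIs) that guarantee asymptotic stability of a nonlinear networked control system (NCS) with several bounded time-varying delays. They assume element-wise bounds on the dynamics and on a Lyapunov function of the delay-free loop. We give a short, self-contained proof of their theorem that needs neither a Lyapunov–Krasovskii functional nor a stability theorem for delay equations. The LMIs are evaluated along a solution, and the resulting scalar inequality is integrated once. Under an additional sign condition, the LMIs can be replaced by an explicit test without decision variables, which we apply to their robot arm data.

## I. INTRODUCTION

When a feedback loop is closed through a network, the controller and the actuators work with outdated information. The age of this information changes with time because:

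- Packets wait for the medium and take time to travel.
- Packets may be lost or arrive in the wrong order.
- The sampling instants are irregular.

A basic question about a networked control system (NCS) is how old the information may be before stability is lost. A hybrid model is used for this purpose in [1], and a time-delay model in [2]. In [3], the Lyapunov–Krasovskii method is adapted to a nonlinear NCS with several links. In [4], the norm bounds of [3] are refined to element-wise bounds, which leads to the LMI condition studied here. The only proof of that condition known to us is the original one. It differentiates a functional containing the history of $\dot x$, adds and majorizes a vanishing expression, removes the integral terms by an inequality with free weighting matrices, and invokes the Lyapunov–Krasovskii theorem.

In this work, we prove Theorem 1 of [4] directly. Evaluating the LMIs at suitable vectors gives a scalar inequality that contains no integrals. One integration shows that $x$ and $\dot x$ are square integrable, and stability follows. Apart from basic calculus, only the Cauchy–Schwarz and Gronwall inequalities are used.

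The viewpoint comes from the input–output approach to delay systems [5, Ch. 8], [6], [7]. In particular, Lemma 1 below is the known gain bound of [6, Lemma 1], and we include its short proof. The correspondence between Lyapunov–Krasovskii and small-gain conditions for linear systems is studied in [8]. The work closest in method is [9], where such gain bounds are combined with dissipation inequalities for nonlinear systems. Our contribution is to show that the element-wise LMIs of [4] need nothing more than this bound, and to extract an explicit test from them.

*Notation*: For $x\in\mathbb{R}^n$, $[x]_i$ is the $i$th element, $\bar x$ is the vector with elements $|[x]_i|$, and $\|x\|$ is the Euclidean norm. For a symmetric positive definite $R$ we put $\|x\|_R^2=x^TRx$. The signs $\le,\ge$ are element-wise. The signs $\prec,\succeq$ refer to the quadratic form of a square matrix, that is, to its symmetric part. An asterisk stands for the transpose of the opposite block, and $\rho$ is the spectral radius.

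## II. NETWORK INDUCED DELAY

Following [3], [4], the effects of the network are lumped into $q$ delays, and the closed loop is

$$\dot x=f(t,x,x_{d_1},\ldots,x_{d_q}),\tag{1}$$

where $x(t)\in\mathbb{R}^n$ and $x_{d_k}(t)=x(t-d_k(t))$.

*Assumption 1:* Each delay is measurable and satisfies $0\le d_k(t)\le r_k$ for a constant $r_k>0$.

As usual, $f$ is measurable in $t$ and continuous in its other arguments. Let $r=\max_k r_k$. A solution starts from a continuous function on $[-r,0]$. For $t\ge0$ it is locally absolutely continuous and satisfies (1) almost everywhere. We measure it by

$$m(t)=\max_{t-r\le s\le t}\|x(s)\|,$$

so that $m(0)$ is the size of the initial function. The initial time is taken to be $0$ only for convenience. The constants below do not depend on the initial time, the solution, or the delays allowed by Assumption 1.

## III. MAIN RESULTS

We first recall the hypotheses of [4]. The first concerns the non-networked system $\dot x=f(t,x,\ldots,x)$.

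*Assumption 2:* There are a continuously differentiable function $V_1(t,x)\ge0$ with $V_1(t,0)=0$ and matrices $S,W,F\in\mathbb{R}^{n\times n}$ such that

$$\frac{\partial V_1}{\partial t}+\frac{\partial V_1}{\partial x}f(t,x,\ldots,x)\le-\bar x^TS\bar x,\tag{2}$$

$$\overline{\left(\frac{\partial V_1}{\partial x}\right)}\le2\bar x^TW^T,\tag{3}$$

$$\overline{f(t,x,\ldots,x)}\le F\bar x.\tag{4}$$

The second bounds the effect of removing the delays one at a time. Put $\Gamma_k=f(t,x,\ldots,x,x_{d_k},\ldots,x_{d_q})$ for $1\le k\le q$, and $\Gamma_{q+1}=f(t,x,\ldots,x)$.

*Assumption 3:* There are matrices $M_k\in\mathbb{R}^{n\times n}$ such that, for all values of the arguments,

$$\overline{\Gamma_k-\Gamma_{k+1}}\le M_k\,\overline{(x-x_{d_k})},\qquad1\le k\le q.\tag{5}$$

*Remark 1*: The conditions $V_1\ge0$ and $V_1(t,0)=0$ are implicit in [4], where $V_1$ is a Lyapunov function and they are needed for the Lyapunov–Krasovskii theorem. They cannot simply be omitted. The unstable equation $\dot x=x$ satisfies (2)–(5) and the LMIs (6) below with $q=1$, $V_1=-x^2$, $S=2$, $W=F=1$, $M_1=X^{(1)}_{ij}=0$ and $Y_1=Y_2=r_1R_1=1/4$.

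We need one fact about delays.

*Lemma 1*: Let $\tau\ge r$, and let $x$ be absolutely continuous on $[0,\tau]$ with square integrable derivative. Under Assumption 1, for every symmetric positive definite $R$,

$$\int_r^\tau\|x-x_{d_k}\|_R^2\,dt\le r_k^2\int_0^\tau\|\dot x\|_R^2\,dt.$$

*Proof:* For $t\in[r,\tau]$, the Cauchy–Schwarz inequality gives

$$\|x(t)-x_{d_k}(t)\|_R^2\le\left(\int_0^{r_k}\|\dot x(t-s)\|_R\,ds\right)^2\le r_k\int_0^{r_k}\|\dot x(t-s)\|_R^2\,ds.$$

Integrate over $t$, noting that $t-s$ stays in $[0,\tau]$ for each fixed $s$. □

The following is Theorem 1 of [4].

*Theorem 1*: Let Assumptions 1–3 hold. Suppose that there are $n\times n$ diagonal matrices $R_k,Y_1,Y_2$ with positive diagonal elements and $n\times n$ matrices $X^{(k)}_{11},X^{(k)}_{12},X^{(k)}_{22}$ such that

$$\begin{bmatrix}X_{11}^{(k)}&X_{12}^{(k)}&-W^TM_k-Y_1M_k\\ *&X_{22}^{(k)}&-Y_2M_k\\ *&*&R_k\end{bmatrix}\succeq0,\qquad1\le k\le q,\tag{6a}$$

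$$\begin{bmatrix}-S+2Y_1F+\sum_kr_kX_{11}^{(k)}&F^TY_2+Y_1+\sum_kr_kX_{12}^{(k)}\\ *&-2Y_2+\sum_kr_k\big(X_{22}^{(k)}+R_k\big)\end{bmatrix}\prec0.\tag{6b}$$

Then the system (1) is globally asymptotically stable.

*Proof:* Along a solution, put

$$u=\bar x,\qquad v=\bar{\dot x},\qquad w_k=\overline{(x-x_{d_k})}\,/\,r_k,\qquad e=\sum_kr_kM_kw_k.$$

Adding the inequalities (5) gives $\overline{\dot x-f(t,x,\ldots,x)}\le e$. Hence, by Assumption 2,

$$v\le Fu+e,\qquad\dot V_1\le-u^TSu+2u^TW^Te,\tag{7}$$

where $\dot V_1$ is the derivative of $V_1(t,x(t))$. The first inequality implies $\|\dot x(t)\|\le Lm(t)$ for a constant $L$. By Gronwall's inequality $m(t)\le\exp(Lt)\,m(0)$, so the solution exists for all $t\ge0$.

Take the quadratic form of (6b) at $(u,v)$ and subtract, for each $k$, $r_k$ times the quadratic form of (6a) at $(u,v,w_k)$. All the $X^{(k)}_{ij}$ cancel. With $\varepsilon>0$ provided by the strictness of (6b), what remains is

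$$\begin{aligned}&-u^TSu+2u^TW^Te+2u^TY_1(Fu+e+v)+2v^TY_2(Fu+e-v)\\&\qquad+\sum_kr_k\big(\|v\|_{R_k}^2-\|w_k\|_{R_k}^2\big)\le-\varepsilon\big(\|u\|^2+\|v\|^2\big).\end{aligned}\tag{8}$$

The terms with $Y_1$ and $Y_2$ are non-negative, because $u\ge0$ and $Fu+e\ge v\ge0$. Writing $g=\|x\|^2+\|\dot x\|^2$, we obtain from (7) and (8)

$$\dot V_1+\varepsilon g\le\sum_kr_k\big(\|w_k\|_{R_k}^2-\|v\|_{R_k}^2\big).\tag{9}$$

Since $R_k$ is diagonal, the bars do not change $\|\cdot\|_{R_k}$, and Lemma 1 reads $\int_r^\tau\|w_k\|_{R_k}^2\,dt\le\int_0^\tau\|v\|_{R_k}^2\,dt$. Integrating (9) over $[r,\tau]$ and using $V_1\ge0$ therefore gives

$$\varepsilon\int_r^\tau g\,dt\le V_1(r,x(r))+\sum_kr_k\int_0^r\|\dot x\|_{R_k}^2\,dt.$$

On $[0,r]$, both $\|x\|$ and $\|\dot x\|$ are at most a constant times $m(0)$, by the Gronwall bound. Also $V_1(t,x)\le\|W\|\,\|x\|^2$, by (3) and $V_1(t,0)=0$. So there is a constant $C$ with

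$$\int_0^\tau g\,dt\le C\,m(0)^2\qquad\text{for all }\tau\ge r.\tag{10}$$

Finally, $\big|\frac{d}{dt}\|x\|^2\big|\le g$. On any interval, the maximum of $\|x\|^2$ thus exceeds its mean by at most the integral of $g$, and so

$$m(t)^2\le\Big(1+\frac1r\Big)\int_{t-r}^tg\,ds,\qquad t\ge r.\tag{11}$$

By (10) and (11), $m(t)\to0$. Together with the bound on $[0,r]$, they also give a constant $K$ with $m(t)\le Km(0)$ for all $t\ge0$. □

The remainder of the paper is not needed for this proof.

*Remark 2*: The convergence is uniform and exponential, by a standard argument (cf. [10]). By (10) and (11), one of the times $s=r,2r,\ldots,Nr$ satisfies $m(s)^2\le(1+1/r)\,C\,m(0)^2/N$. Restarting at $s$ gives $m(Nr)\le Km(s)$. For a sufficiently large fixed $N$ we get $m(Nr)\le m(0)/2$, and this can be iterated.

*Remark 3*: Suppose that Assumptions 2 and 3 hold for all $t$, but only for state arguments in a ball about the origin. The bound $m(t)\le Km(0)$ is then valid until the solution first leaves the ball. Small solutions therefore never leave it, and the theorem holds locally.

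When $S$ has no positive off-diagonal elements, one can integrate (7) directly and dispense with the LMIs. Related eliminations, based on a priori estimates and M-matrices, are reviewed in [11]. Note that $W,F,M_k\ge0$, as one sees by taking $x$ or $x-x_{d_k}$ along a coordinate axis in (3)–(5).

*Proposition 1*: Let Assumptions 1–3 hold, let the off-diagonal elements of $S$ be non-positive, and put $M=\sum_kr_kM_k$. The system (1) is globally asymptotically stable if

$$\rho(M)<1\quad\text{and}\quad a^T(S-2G)a>0\ \text{ for all nonzero }a\ge0,\tag{12}$$

where $G=W^TM(I-M)^{-1}F$. Moreover, (12) holds whenever the LMIs (6) are feasible.

*Proof:* Let $[a]_i$ be the $L_2[r,\tau]$ norm of $[x]_i$. Let $[b]_i$ and $[c]_i$ be the $L_2[0,\tau]$ and $L_2[0,r]$ norms of $[\dot x]_i$. By Lemma 1, applied to each element, the $L_2[r,\tau]$ norm of $[e]_i$ is at most $[Mb]_i$. The sign condition and the Cauchy–Schwarz inequality give $\int_r^\tau u^TSu\,dt\ge a^TSa$. Hence (7) yields

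$$b\le c+Fa+Mb,\qquad a^TSa\le V_1(r,x(r))+2a^TW^TMb.$$

Since $(I-M)^{-1}=\sum_{j\ge0}M^j\ge0$, we have $b\le(I-M)^{-1}(Fa+c)$, and therefore

$$a^T(S-2G)a\le V_1(r,x(r))+2a^TW^TM(I-M)^{-1}c.$$

By (12) and compactness, the left side is at least a positive constant times $\|a\|^2$. The right side is at most a constant times $m(0)^2+m(0)\|a\|$. So $\|a\|$, and then $\|b\|$, is at most a constant times $m(0)$. This gives (10), and stability follows as before.

For the last claim, observe that (8) follows from (6) for arbitrary vectors $u,v,w_k$. Choose $w_k=v$ for all $k$, so that $e=Mv$. First take $u=0$, and let $v\ge0$ be a Perron–Frobenius eigenvector, $Mv=\rho(M)v$. Then (8) gives $2(\rho(M)-1)v^TY_2v<0$, so $\rho(M)<1$. Next take any nonzero $u\ge0$ and $v=(I-M)^{-1}Fu$. The $Y_2$ term in (8) vanishes and the $Y_1$ term is non-negative, so $u^T(S-2G)u>0$. □

## IV. CASE STUDY

The two-link robot arm of [3], [4] has four delays, each bounded by $2T$, where $T$ bounds the control cycle. By solving (6) numerically, [4] reports stability for $T$ up to $0.7915$ ms. We take the rounded matrices printed there as given, without re-verifying Assumptions 2 and 3 for the arm. They are $S=0.8035\,I$, $F=\operatorname{diag}(F_0,F_0)$ and $W=\operatorname{diag}(W_0,W_0)$, with

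$$F_0=\begin{bmatrix}0&1\\3.16&2.55\end{bmatrix},\qquad W_0=\begin{bmatrix}0.9796&0.1271\\0.1271&0.2074\end{bmatrix},$$

$$\sum_{k=1}^4M_k=\begin{bmatrix}0&0&0&0\\51.7955&35.7&242.2&13.8\\0&0&0&0\\143.6757&106.2&681.5523&27.4\end{bmatrix}.$$

As $S$ is diagonal, Proposition 1 applies. Let $T=0.79$ ms, so that $M=0.00158\sum_kM_k$. The nonzero eigenvalues of $M$ are those of its principal submatrix with indices $2,4$, whose row sums are below $0.22$. Thus $\rho(M)<1$. Inverting one $2\times2$ matrix gives

$$M(I-M)^{-1}F\approx\begin{bmatrix}0&0&0&0\\0.202526&0.256017&0.076634&0.495158\\0&0&0&0\\0.589750&0.729424&0.156434&1.327817\end{bmatrix}.$$

Multiplying by $W^T$, symmetrizing and rounding upward, we find

$$0\le G+G^T\le H=\begin{bmatrix}0.0515&0.0746&0.0847&0.1853\\0.0746&0.1062&0.1087&0.2540\\0.0847&0.1087&0.0398&0.2013\\0.1853&0.2540&0.2013&0.5508\end{bmatrix}.$$

The positive vector $z=[0.334\ \ 0.458\ \ 0.366\ \ 1]^T$ satisfies $Hz\le0.8032\,z$, so $\rho(H)\le0.8032$. Since $H$ is symmetric, $2a^TGa\le0.8032\|a\|^2<a^TSa$ for every nonzero $a\ge0$, and (12) holds. The bound of [4] is thus recovered to two significant digits without an LMI solver.

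## V. CONCLUSION

The stability theorem of [4] follows from one evaluation of its LMIs and one integration in time. The known $L_2$ bound on the delay error takes the place of the functional, and the elementary estimate (11) takes the place of the Lyapunov–Krasovskii theorem. When $S$ has non-positive off-diagonal elements, the same estimates give the explicit test (12), which is no more conservative than the LMIs and involves the delays only through $\sum_kr_kM_k$.
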